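# On the Limits of Bandwidth Selection for Poisson Signals under Kullback–Leibler Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kullback–Leibler (KL) discrepancy from a fitted Poisson signal to the true one involves the logarithm of the true signal, which has no unbiased estimator. This article determines how close to zero the signal may come if a data-driven bandwidth is to match the best bandwidth, uniformly over a given class of signals. The setting is smoothing of $n$ counts on a periodic grid with a nonnegative kernel, over a polynomial range of bandwidths. For all signals between $\epsilon_n$ and a fixed $B$, with $\epsilon_n$ bounded away from $B$, an asymptotically optimal selector exists if and only if $\epsilon_n(\log n/\log\log n)^2\to\infty$. The best ratio of selected to minimal discrepancy is then $1+\exp\{-(1+o(1))\Lambda_n\}$, where $\Lambda_n=\operatorname{artanh}(\sqrt{\epsilon_n/B})\log n/\log\log n$. For bounded signals of Hölder smoothness $s\le2$ that stay above $n^{-a}$, an optimal selector exists if $a<s/(s+1)$. If $a>s/(s+1)$, no selector stays within any constant factor of the minimum.

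*Key words and phrases:* bandwidth selection; Chebyshev polynomials; Kullback–Leibler discrepancy; moment matching; oracle inequality; Poisson counts.

*AMS classification:* Primary 62G08, secondary 62G20, 62C20.

## 1 Introduction

Consider independent observations
$$y_j\sim\text{Poisson}(f_j),\qquad f_j=f(j/n)>0,\qquad j=0,\dots,n-1,$$
where indices and distances between them are taken modulo $n$. Let $K$ be a bounded, even probability density that vanishes outside $[-1,1]$ and is nonincreasing on $[0,\infty)$. We measure the bandwidth $h$ in grid units, $b=nh$. The kernel estimator $\hat f_b$ has coordinates
$$\hat f_j=\sum_l w_l\,y_{j+l},\qquad w_l=K(l/b)\Big/\sum_iK(i/b).$$
Fix $0<\gamma<1/6$. The candidate bandwidths form a set $\mathcal B_n\subset[1,n^{1-\gamma}]$ of polynomial size that contains every integer in this interval.

The quality of an estimate $g$ is measured by
$$\Delta_{\rm KL}(g,f)=\frac1n\sum_jd(g_j,f_j),\qquad d(z,u)=u-z+z\log(z/u).$$
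A selector is any rule, possibly randomized, that chooses $\hat b\in\mathcal B_n$ from the data. Its oracle ratio is
$$\mathcal R(\hat b)=\Delta_{\rm KL}(\hat f_{\hat b},f)\Big/\min_{b\in\mathcal B_n}\Delta_{\rm KL}(\hat f_b,f).$$

Hannig & Lee (2006) proposed an estimator of $\Delta_{\rm KL}$. They proved it consistent for Lipschitz signals bounded away from zero, along certain sequences $b=o(n^{1/3})$, and observed that uniformity in $b$ would give $\mathcal R\to1$. They identified small values of $f$ as the main obstacle. For their test function that is almost zero on half of the domain, the simulated oracle ratio was still above 1.5 at $n=1600$.

The purpose of this article is to find out when $\mathcal R\to1$ can be achieved uniformly by any method. For bounded signals with no smoothness, the critical lower bound on $f$ is $(\log\log n/\log n)^2$. Above it we find the exact exponent of the best achievable $\mathcal R-1$. For signals of Hölder smoothness $s\le2$, the critical lower bound is $n^{-s/(s+1)+o(1)}$. In the Lipschitz setting of Hannig & Lee this is $n^{-1/2+o(1)}$. Our selectors use the parameters of the class, and our lower bounds apply to all selectors.

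Optimal selection under squared error goes back to Stone (1984), Härdle & Marron (1985), Li (1987) and Kneip (1994). That theory rests on unbiased risk estimation, which for Poisson data follows from the identity of Hudson (1978). Hall (1987) studies likelihood cross-validation under the KL discrepancy taken in the opposite direction. Deledalle (2017) gives unbiased risk estimators in our direction for continuous exponential families, but for Poisson data only in the opposite direction. Bousquet, Kane & Moran (2019) find the optimal factor for density selection in total variation.

Polynomial approximation and moment matching are established tools for estimating functionals (Lepski, Nemirovski & Spokoiny 1999; Cai & Low 2011). Bu, Zou, Liang & Veeravalli (2018) apply them to the KL divergence. From Wu & Yang (2019) we borrow the Chebyshev polynomial normalized at the origin and the reweighting of a prior by $1/u$. These works control additive error. Here the discrepancy may be as small as a negative power of $n$, so we need a criterion whose bias is *proportional* to the discrepancy. The level $n^{-s/(s+1)}$ is known to mark a change of regime in the estimation of small densities (Patschkowski & Rohde 2016; see also Ray & Schmidt-Hieber 2018).

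Section 2 presents the selectors and the theorems, and Section 3 contains concluding remarks. All proofs are in the appendices.

## 2 Theoretical Results

Call a sequence $r_n$ *attainable* over a class $\mathcal F_n$ if some selector satisfies $\sup_{f\in\mathcal F_n}\Pr_f(\mathcal R>r_n)\to0$. Call it *unattainable* if every selector satisfies
$$\liminf_n\ \sup_{f\in\mathcal F_n}{\Pr}_f(\mathcal R>r_n)\ge1/2.$$
A selector is *asymptotically optimal* if it attains some $r_n\to1$. Throughout, $B$ is fixed and $0<\epsilon=\epsilon_n<B$. Put
$$\alpha=\operatorname{artanh}\sqrt{\epsilon_n/B},\qquad \Lambda_n=\frac{\alpha\log n}{\log\log n}.$$

### 2.1 A Criterion with Small Relative Bias

We replace the logarithm by a polynomial in both places where it enters $d(\hat f_j,f_j)$, although $\log\hat f_j$ is known. The result is again a Bregman divergence, and it approximates $d$ in the relative sense.

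For each $j$, take a compact interval $I_j\subset(0,\infty)$ and a polynomial $G_j(u)=\sum_rc_{jr}u^r$. Let $\tilde G_j$ be the continuous function that equals $G_j$ on $I_j$ and has derivative $1/u$ elsewhere. Define
$$\Psi_j(z)=\int_0^z\tilde G_j(u)\,du,\qquad \hat G_j(y)=\sum_rc_{jr}(y)_r,$$
where $(y)_r=y(y-1)\cdots(y-r+1)$. For a linear smoother $\hat f=Wy$, the criterion is
$$\hat C(W)=\sum_j\Big\{\Psi_j(\hat f_j)-\hat G_j(y_j)\sum_{i\ne j}W_{ji}y_i-W_{jj}\,y_j\hat G_j(y_j-1)\Big\}.\tag{1}$$
If $Wy$ has a negative coordinate, both the criterion and the discrepancy are set to $+\infty$.

Let $T_k$ be the Chebyshev polynomial of degree $k$. We write $\hat C_k$ for (1) with $I_j=[\epsilon,B]$ and
$$G_j(u)=\int_0^u\frac{1-\kappa(t)}t\,dt,\qquad \kappa(t)=T_k\Big(\frac{B+\epsilon-2t}{B-\epsilon}\Big)\Big/T_k\Big(\frac{B+\epsilon}{B-\epsilon}\Big).$$
The first theorem needs no smoothness and no particular design.

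**Theorem 1.** *Fix $C_0$, $\eta>0$ and $\theta\in(0,1)$. Let $\mathcal W_n$ consist of at most $n^{C_0}$ nonrandom matrices whose absolute row and column sums are at most $C_0$. Suppose that $\log(1/\epsilon_n)=o(\log n)$ and $1\le k\le\theta\log n/\log\log n$. Let $\hat W$ minimize $\hat C_k$ over $\mathcal W_n$. Then, with probability tending to one uniformly over $f\in[\epsilon_n,B]^n$,*
$$\Delta_{\rm KL}(\hat Wy,f)\le\{\coth^2(k\alpha)+n^{-\eta/8}\}\min_{W\in\mathcal W_n}\Delta_{\rm KL}(Wy,f)+n^{\theta+\eta-1}.$$

### 2.2 Bounded Signals

For kernel estimators a second step removes the additive remainder. Fix $0<\eta<1/5$.

1. Let $\hat b_1$ minimize $\hat C_k$ over $\mathcal B_n$, with $k=\lfloor(\frac12-2\eta)\log n/\log\log n\rfloor$. If $\hat b_1<\sqrt n$, set $\hat b=\hat b_1$.
2. Otherwise let $\hat b$ minimize the cross-validated deviance (Hastie & Tibshirani 1990),
$${\rm CV}(b)=\sum_j(\hat f_{-j}-y_j\log\hat f_{-j}),\qquad \hat f_{-j}=\frac{\hat f_j-w_0y_j}{1-w_0},$$
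over $\mathcal N=\{b\in\mathcal B_n:\ b\ge\sqrt n,\ \|\hat f_b-\hat f_{\hat b_1}\|_\infty\le n^{-\eta/4}\}$.

**Theorem 2.** *Let $\mathcal F_n=[\epsilon_n,B]^n$, where $\limsup\epsilon_n<B$.*

*(a) If $\Lambda_n\to\infty$, then for each $\eta\in(0,1/5)$ the selector above attains $1+e^{-(1-5\eta)\Lambda_n}$, while $1+e^{-(1+3\eta)\Lambda_n}$ is unattainable.*

*(b) If $\Lambda_n\to\Lambda\in(0,\infty)$, then every constant above $\coth^2(\Lambda/2)$ is attainable, while some constant above one is unattainable.*

*(c) If $\Lambda_n\to0$, then every constant is unattainable.*

*In particular, an asymptotically optimal selector exists if and only if*
$$\epsilon_n(\log n/\log\log n)^2\to\infty.$$

**Remark 1.** For fixed $\epsilon$, the best achievable $\mathcal R-1$ is $n^{-(\alpha+o(1))/\log\log n}$. It tends to zero more slowly than every power of $n$.

**Remark 2.** The exponent has an informal explanation. Two wide kernel estimates can differ substantially only over a stretch of about $b$ sites. Such a stretch adds about $b$ to $n\Delta_{\rm KL}$ for one of them, while noise adds about $n/b$. Hard comparisons therefore have $n\Delta_{\rm KL}$ of order at least $\sqrt n$. Estimating a polynomial of degree $k$ costs a variance of about $k!$. This suggests taking $k!\approx\sqrt n$, which leaves a relative bias of $e^{-2k\alpha}\approx e^{-\Lambda_n}$.

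### 2.3 Smooth Signals

Fix $0<s\le2$, $D>0$ and $a>0$. Let $\mathcal F_n(s,a)$ contain the 1-periodic functions with $n^{-a}\le f\le B$ that satisfy
$$|f(x)-f(z)|\le D|x-z|^s\ \text{ if }s\le1,\qquad |f'(x)-f'(z)|\le D|x-z|^{s-1}\ \text{ if }s>1.$$
When $a<s/(s+1)$, put
$$\sigma=\min\{\gamma/2,\ \min(s,1)(1-a-a/s)/4\},\qquad m=n^{a+\sigma}.$$
Average the $y_i$ over those sites within distance $m$ of $j$ whose labels in $\{0,\dots,n-1\}$ have parity opposite to $j$. Let $\pi_j$ be the larger of this average and $n^{-a}$. This is a variant of the lumping of Hannig & Lee (2006). Let $\tilde b$ minimize (1) over $\{b\in\mathcal B_n:b\ge m\}$, with
$$G_j(u)=u/\pi_j,\qquad I_j=[(1-n^{-\sigma/3})\pi_j,\ (1+n^{-\sigma/3})\pi_j].$$

**Theorem 3.** *Let $\mathcal F_n=\mathcal F_n(s,a)$, with $0<s\le2$.*

*(a) If $a<s/(s+1)$, then $\tilde b$ attains $1+n^{-\sigma/4}$.*

*(b) If $a>s/(s+1)$, then every constant is unattainable.*

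## 3 Concluding Remarks

The best bandwidth can be matched without an unbiased risk estimator and without smoothness, provided the signal is bounded and not too close to zero. Below the thresholds, the obstacle is a lack of information. Two random signals can produce almost indistinguishable counts while having different local averages of $\log f$, and these averages determine the best bandwidth.

The results are asymptotic, and the lower bounds concern the worst case over a class. They do not say that a selector must fail at a given signal. The boundary case $a=s/(s+1)$ and adaptation to unknown class parameters are not settled here.

## A Preliminary Lemmas

Write $L(g)=n\Delta_{\rm KL}(g,f)$, $L(b)=L(\hat f_b)$, $L^*=\min_bL(b)$ and $e_j=y_j-f_j$. Positive constants $c,C$ may change between occurrences.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec Y$ if $|X|\le n^\tau Y$ w.o.p. for every $\tau>0$. Such statements are uniform in the signal, the site and the smoother, so they hold simultaneously for polynomially many sites and smoothers. For example, $\max_jy_j\prec1$.

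The inequality $\log x\le x-1$ gives
$$\frac{(z-u)^2}{4\max(z,u)}\le(\sqrt z-\sqrt u)^2\le d(z,u)\le\frac{(z-u)^2}u.\tag{2}$$
The kernel weights satisfy $w_l\le w_0\le C/b$, $\sum w_l^2\ge1/(3b)$ and $\sum|w_{l+1}-w_l|=2w_0$.

**Lemma 1.** *Suppose that $f_j\in I_j$ and that $|uG_j'(u)-1|\le\delta$ on $I_j$, for all $j$. Put $v=Wf-f$ and*
$$\xi_j=\hat G_j(y_j)-G_j(f_j),\qquad \zeta_j=y_j\hat G_j(y_j-1)-y_jG_j(f_j)-f_j\xi_j,$$
$$\mathcal E(W)=\sum_j\xi_j\Big(v_j+\sum_{i\ne j}W_{ji}e_i\Big)+\sum_jW_{jj}\zeta_j.$$
*There is a quantity $C_*$, not depending on $W$, such that whenever $Wy\ge0$,*
$$|\hat C(W)+C_*+\mathcal E(W)-L(Wy)|\le\delta L(Wy).$$
*This holds for every data vector, even if $I_j$ and $G_j$ depend on the data.*

*Proof.* Let
$$\tilde d_j(z,u)=\Psi_j(z)-\Psi_j(u)-\tilde G_j(u)(z-u)=\int_u^z(z-t)\tilde G_j'(t)\,dt.$$
The same integral with $1/t$ in place of $\tilde G_j'(t)$ equals $d(z,u)$. Hence $|\tilde d_j-d|\le\delta d$. Up to terms free of $W$, the difference $\sum_j\tilde d_j(\hat f_j,f_j)-\hat C(W)$ is
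$$\sum_j\xi_j\sum_{i\ne j}W_{ji}y_i+\sum_jW_{jj}(\zeta_j+f_j\xi_j).$$
Substituting $y_i=f_i+e_i$ turns this into $\mathcal E(W)+\sum_jf_j\xi_j$. ∎

We use Rosenthal's inequality (Hall & Heyde 1980, Theorem 2.12). For martingale differences $X_j$ and $p\ge2$, it states that
$$E\Big|\sum X_j\Big|^p\le C_p\Big[E\Big\{\sum E(X_j^2\mid\text{past})\Big\}^{p/2}+\sum E|X_j|^p\Big].$$
Since $E|e_i|^p\le C_pf_i$ for $f_i\le B$, nonrandom coefficients $a_i$ satisfy
$$\Big\|\sum a_ie_i\Big\|_{L^p}\le C_p\Big(\sum a_i^2f_i+\max a_i^2\Big)^{1/2}.\tag{3}$$

**Lemma 2.** *(a) Let $\mathcal J$ be a set of sites. For $j\in\mathcal J$, let $X_j$ be a centered function of $y_j$ with $\|X_j\|_{L^p}\le n^{o(1)}x_j$ for each fixed $p$. Let $\chi_j\in[-1,1]$ be a function of $(y_i)_{i\notin\mathcal J}$. For nonrandom $v$ and $A$, put $t_j^2=v_j^2+\sum_iA_{ji}^2f_i+\max_iA_{ji}^2$. Then*
$$\sum_{j\in\mathcal J}\chi_jX_j\Big(v_j+\sum_{i\ne j}A_{ji}e_i\Big)\prec\Big(\sum_jt_j^2EX_j^2\Big)^{1/2}+\max_jt_jx_j.$$

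*(b) Let $X_j$ be a centered function of $(y_i)_{|i-j|\le b}$, where $b\ge1$, with $\|X_j\|_{L^p}\le n^{o(1)}x$ for each fixed $p$. Then $\sum_jX_j\prec x\sqrt{nb}$.*

*Proof.* (a) Reveal the counts outside $\mathcal J$ first. The terms with $i\in\mathcal J$ and $i>j$ form a martingale when $\mathcal J$ is revealed in decreasing order. The remaining terms form one in increasing order. In both cases, (3) bounds the $L^p$ norm of the predictable coefficient of $X_j$ by $C_pt_j$. By the inequalities of Rosenthal and Minkowski, each martingale has $L^p$ norm at most
$$C_p\Big(\sum t_j^2EX_j^2\Big)^{1/2}+n^{1/p+o(1)}\max t_jx_j.$$
Now apply Markov's inequality with $p$ large.

(b) Partition the sites into at most $5b$ classes, each with mutual distances exceeding $2b$. The variables within a class are independent. Apply Rosenthal's inequality to each class and sum using Cauchy–Schwarz. ∎

**Lemma 3.** *Suppose that $m\le n^{1-\gamma}$ and $m\min_jf_j\to\infty$. Then w.o.p. $L(b)\ge cn/\max(b,m)$ for all $b\in\mathcal B_n$, with an absolute constant $c$.*

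*Proof.* Let $M=\lceil\max(b,m)\rceil$. Take $\lfloor n/(5M)\rfloor$ disjoint arcs of $4M+1$ sites. Let $I$ be the central $2M+1$ sites of one arc, and let $S$ and $\hat S$ be the sums of $f_j$ and $\hat f_j$ over $I$. By the log-sum inequality and (2), the loss on $I$ is at least $(\hat S^{1/2}-S^{1/2})^2$. If this loss is at most $0.01$, then $|\hat S-S|\le\sqrt S/4$ for large $n$.

We have $\hat S=\sum u_iy_i$, with $u_i\in[1/2,1]$ for $i\in I$. The part of this sum over $I$ has variance at least $S/4\to\infty$, and all its cumulants are at most $S$. It is therefore uniformly asymptotically normal. Condition on the other counts. Since $\Pr\{|N(0,1)|\le1/2\}<1/2$, the loss on $I$ exceeds $0.01$ with probability at least $1/2$.

These events are independent across arcs, and there are at least $cn^\gamma$ arcs. Hoeffding's inequality finishes the proof. ∎

## B Proof of Theorem 1

Since $(B+\epsilon)/(B-\epsilon)=\cosh2\alpha$, Lemma 1 applies with $\delta=1/\cosh(2k\alpha)$. Note that
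$$\frac{1+\delta}{1-\delta}=\coth^2(k\alpha)\le B/\epsilon=n^{o(1)}.\tag{4}$$

*Bound on $\mathcal E(W)$.* We have $|\kappa|\le1$ on $[0,B]$. By V. A. Markov's inequality for derivatives of polynomials, the coefficients of $\kappa$, and hence of $G_j$, are at most $T_k(1+2/B)\le C^k$ in absolute value. Also
$$E(y_j)_r=f_j^r,\qquad E\{(y_j)_r^2\}=\sum_i\binom ri^2i!\,f_j^{2r-i}\le C^rr!,\qquad \|(y_j)_r\|_{L^p}\le(Cpr)^r.$$
Only $r\le k+1$ occurs in $\xi_j$ and $\zeta_j$. Moreover $C^k=n^{o(1)}$ and $(k+1)^{k+1}\le n^{\theta+o(1)}$. Thus $\xi_j$ and $\zeta_j$ are centered, and both their variances and their $L^p$ norms are at most $n^{\theta+o(1)}$.

Put $R=1+\|v\|^2+\|W\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. For each of the two sums in $\mathcal E(W)$, Lemma 2(a) applies with $t_j\le C$ and $\sum t_j^2\le CR$. Therefore
$$\mathcal E(W)\prec(n^\theta R)^{1/2}+n^\theta.\tag{5}$$

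*Comparison of $R$ with the loss.* With $A=W^TW$,
$$\|Wy-f\|^2=\|v\|^2+\sum_jA_{jj}f_j+\sum_je_j\Big\{2(W^Tv)_j+\sum_{i\ne j}A_{ji}e_i\Big\}+\sum_jA_{jj}(e_j^2-f_j).$$
The first two terms add to at least $\min(1,\epsilon)(R-1)$. The operator norm of $W$ is at most $C_0$, so the last two terms are $\prec\sqrt R$ by Lemma 2(a). Using $1/\epsilon\prec1$, and then (2) with $\max y_j\prec1$, we obtain
$$R\prec1+\|Wy-f\|^2\prec1+L(Wy).\tag{6}$$

*Conclusion.* Let $\tau=\eta/4$. By (5) and (6), w.o.p.
$$|\mathcal E(W)|\le n^{-\tau}L(Wy)+2n^{\theta+3\tau}\quad\text{for all }W\in\mathcal W_n.$$
Lemma 1 and $\hat C_k(\hat W)\le\hat C_k(W)$ now give
$$(1-\delta-n^{-\tau})L(\hat Wy)\le(1+\delta+n^{-\tau})L(Wy)+4n^{\theta+3\tau}.$$
The theorem follows from (4). ∎

## C Proof of the Upper Bounds in Theorem 2

In cases (a) and (b) we have $\epsilon\ge c/\log^2n$, so $1/\epsilon\prec1$. By (6),
$$n^\gamma\le n/b\prec L(b),\qquad b\in\mathcal B_n.\tag{7}$$

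**The second step is accurate on $\mathcal N$.** Let $b\ge\sqrt n$. Write $g_j=\hat f_{-j}$, $\bar g=Eg$ and $Z=g-\bar g$. By (3), $\|Z_j\|_{L^p}\le C_pb^{-1/2}$. Also $g_j-\hat f_j\prec1/b$. Hence $g_j$ and $\hat f_j$ exceed $\epsilon/2$ w.o.p.

Since $\partial_zd(z,u)=\log(z/u)$, Cauchy–Schwarz, (2) and (7) give
$$L(g)-L(b)\prec b^{-1}\sum_j(|\hat f_j-f_j|+b^{-1})\prec b^{-1}\sqrt{nL(b)}+nb^{-2}\prec b^{-1/2}L(b).\tag{8}$$
Applying (6) to the linear smoother $g$ then shows that $\|\bar g-f\|^2+n/b\prec L(b)$.

Up to a term free of $b$,
$${\rm CV}(b)=\sum_jd(f_j,g_j)-\sum_je_j\log(g_j/f_j).$$
Let $r_j=\{\log(g_j/\bar g_j)-Z_j/\bar g_j\}1\{g_j\ge\epsilon/2\}$. This variable is independent of $e_j$, and $|r_j|\le2Z_j^2/\epsilon^2$. W.o.p.,
$$\sum_je_j\log(g_j/f_j)=\sum_je_j\{\log(\bar g_j/f_j)+Z_j/\bar g_j\}+\sum_je_jr_j.$$
Apply Lemma 2(a) to the first sum on the right and Lemma 2(b) to the second. This yields
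$$\sum_je_j\log(g_j/f_j)\prec(\|\bar g-f\|^2+n/b)^{1/2}\prec n^{-\gamma/2}L(b).\tag{9}$$

The two directions of the discrepancy are linked by the identity
$$\partial_z\{d(z,u)-d(u,z)\}=d(z,u)/z.$$
Since $d$ is convex in $z$, it follows that
$$\big|\{d(z,u)-d(u,z)\}-\{d(z',u)-d(u,z')\}\big|\le|\log(z/z')|\,\{d(z,u)+d(z',u)\}.\tag{10}$$
For $b,b'\in\mathcal N$, the leave-one-out fits satisfy $\log(g_j/g_j')\prec n^{-\eta/4}$. Combining (8)–(10), w.o.p.
$$|{\rm CV}(b)-{\rm CV}(b')-L(b)+L(b')|\le n^{-c}\{L(b)+L(b')\},\qquad b,b'\in\mathcal N.$$
Hence, whenever the second step is used,
$$L(\hat b)\le(1+n^{-c})\min_{b\in\mathcal N}L(b).\tag{11}$$
In that case $\hat b_1\in\mathcal N$. So w.o.p. $L(\hat b)\le(1+n^{-c})L(\hat b_1)$, whether or not the second step is used.

**Combining the steps.** Theorem 1, with $\theta=1/2-2\eta$ and with $\eta/2$ in place of $\eta$, gives
$$L(\hat b_1)\le\{\coth^2(k\alpha)+n^{-c}\}L^*+n^{1/2-3\eta/2}.$$
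If $L^*\ge n^{1/2-\eta}$, the last term is at most $n^{-\eta/2}L^*$.

Suppose instead that $L^*=L(b^*)<n^{1/2-\eta}$. By (4), $L(\hat b_1)\prec n^{1/2-\eta}$. Then (7) forces $b^*\ge\sqrt n$ and $\hat b_1\ge\sqrt n$. The difference $u=\hat f_{b^*}-\hat f_{\hat b_1}$ satisfies
$$\|u\|^2\prec n^{1/2-\eta},\qquad u_{j+1}-u_j\prec n^{-1/2}.$$
If some $|u_j|$ exceeded $n^{-\eta/4}$, then for any small $\tau>0$ at least $n^{1/2-\eta/4-\tau}$ sites would have $|u_i|\ge n^{-\eta/4}/2$. This contradicts the bound on $\|u\|^2$. Thus $b^*\in\mathcal N$, and (11) applies.

In both cases, with probability tending to one uniformly in $f$,
$$\mathcal R(\hat b)\le\coth^2(k\alpha)+n^{-c}.$$
In case (a), $\alpha$ is bounded, so $\coth^2(k\alpha)-1\le Ce^{-(1-4\eta)\Lambda_n}$ and $n^{-c}=o(e^{-\Lambda_n})$. In case (b), $k\alpha\to(1/2-2\eta)\Lambda$, and $\eta$ may be arbitrarily small. ∎

## D Proof of Theorem 3(a)

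Let $\epsilon=n^{-a}$ and $m'=\lceil n^{a+2\sigma}\rceil$, which lies in $\mathcal B_n$ for large $n$. Put $u=(m'/n)\epsilon^{-1/s}$. The choice of $\sigma$ gives $u^{\min(s,1)}\le2n^{-2\sigma}$.

If $s>1$, a Taylor step of length $f(x)^{1/s}$ and the positivity of $f$ give $|f'(x)|\le(1+D)f(x)^{1-1/s}$. So for every $s\le2$ and large $n$,
$$|f_i/f_j-1|\le Cu^{\min(s,1)}\le n^{-\sigma}\quad\text{whenever }|i-j|\le m'.\tag{12}$$

*Bandwidths below $m$.* Write $\bar g=E\hat f_b$ and $v=\bar g-f$. At $b=m'$, the Hölder condition and the symmetry of the weights give $|v_j|\le D(m'/n)^s\le\epsilon n^{-\sigma}$. By (2),
$$EL(m')\le\sum_j\frac{v_j^2+C\bar g_j/m'}{f_j}\le Cn/m'.$$
Lemma 3 gives $L(b)\ge cn/m$ for all $b<m$. By Markov's inequality, the best bandwidth is at least $m$ with probability $1-O(n^{-\sigma})$.

*Bandwidths $b\ge m$.* By (3) and (12), $\pi_j/f_j-1\prec n^{-\sigma/2}$. Hence Lemma 1 applies w.o.p., with $\delta=n^{-\sigma/3}$ and
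$$\xi_j=e_j/\pi_j,\qquad \zeta_j=(e_j^2-y_j)/\pi_j.$$
Define
$$H=\sum_j(\bar g_j^{1/2}-f_j^{1/2})^2,\qquad R=H+n/b,\qquad Q=\max_j\bar g_j/f_j\ge1.$$
Since $b\bar g_j\ge1$, (3) gives $\hat f_j-\bar g_j\prec(\bar g_j/b)^{1/2}$. By (2), $H\le2L(b)+2\sum(\hat f_j-\bar g_j)^2/\bar g_j$. Together with Lemma 3, this shows that $R\prec L(b)$.

The vector $\bar g$ inherits (12). If $Q\ge4$, then $\bar g_i/f_i\ge Q/2$ on at least $m$ sites, so $H\ge cm\epsilon Q=cn^\sigma Q$. Since also $R\ge n^\gamma$, we have $Q\le Cn^{-\sigma}R$ in all cases.

Apply Lemma 2(a) separately to the even and the odd sites, with $\chi_j=\min\{1,f_j/(2\pi_j)\}$. W.o.p. the truncation is inactive.

For the first sum in $\mathcal E$, take $X_j=e_j/f_j$ and $x_j=1/f_j$. Here $EX_j^2=1/f_j$ and $t_j^2\le v_j^2+C\bar g_j/b$. Therefore
$$\sum_jt_j^2/f_j\le4QH+CQn/b\le CQR,\qquad \max_jt_j/f_j\le CQ.$$
For the second sum, take $X_j=(e_j^2-y_j)/f_j$, which is centered with variance 2. That sum is $\prec\sqrt n/b+1/(b\epsilon)\le2\sqrt R$. Altogether,
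$$\mathcal E\prec\sqrt{QR}+Q\prec n^{-\sigma/2}L(b).$$

By Lemma 1, w.o.p. $|\hat C+C_*-L(b)|\le2n^{-\sigma/3}L(b)$ for all $b\ge m$. Comparing $\tilde b$ with the best bandwidth proves the claim. ∎

## E Proof of the Lower Bounds

### E.1 Two Pairs of Priors

For a law $P_i$ of a positive variable $U$, write $J_i=\log E_iU-E_i\log U\ge0$.

**Lemma 4.** *Let $k\ge2$. In each case below there are laws $P_0,P_1$ with equal moments of all orders less than $k$ and with the stated properties.*

*(a) Given $0<\epsilon<\epsilon'$, put $\alpha=\operatorname{artanh}\sqrt{\epsilon/\epsilon'}$. The laws are supported on $[\epsilon,\epsilon']$ and have mean $\mu=2\epsilon\epsilon'/(\epsilon+\epsilon')$. They satisfy $J_0,J_1\le\log2$ and*
$$J_1-J_0\ge\frac{e^{-2k\alpha}}{4(1+k\alpha)}.$$

*(b) Given $x>0$ and $M\ge2$, the laws are supported on $[e^{-M}x,5k^2x]$ and have mean $\mu\in[x,3x]$. They satisfy $J_0\le\log3$ and $M/60\le J_1\le M+\log3$.*

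*Proof.* (a) Put $r=e^{-2\alpha}$. For $z$ on the unit circle, let $U=\epsilon|1-rz|^2/(1-r)^2$, which ranges over $[\epsilon,\epsilon']$. Under $P_i$, give $z$ the following density with respect to the uniform law:
$$\frac{(1-r^2)^3}{1+r^2}\Big[|1-rz|^{-4}-(-1)^i\operatorname{Re}\{z^k(1-rz)^{-4}\}\Big].$$
It is nonnegative, and its second term contains only frequencies of modulus at least $k$. Since $U^l$ is a trigonometric polynomial of degree $l$, the moments of order less than $k$ agree.

Parseval's identity gives total mass one and mean $\epsilon(1+r)^2/(1+r^2)=\mu\le2\epsilon$. Hence $J_i\le\log2$. The Fourier series of $\log|1-rz|^2$ gives
$$J_1-J_0=\frac{2(1-r^2)^3}{1+r^2}\sum_{l\ge0}\binom{l+3}3\frac{r^{2l+k}}{l+k}.$$
The numbers $(1-r^2)^4\binom{l+3}3r^{2l}$ form a distribution with mean $4r^2/(1-r^2)$. By Jensen's inequality and $1-r^2\le4\alpha$,
$$J_1-J_0\ge\frac{2r^k}{(1+r^2)\{k(1-r^2)+4r^2\}}\ge\frac{r^k}{4(1+k\alpha)}.$$

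(b) Start from (a) with $\epsilon=x$ and $\epsilon'=x\coth^2(1/k)\le4k^2x$, so that $r^k=e^{-2}$. Let $P_i'(du)=(x/u)P_i(du)$, with total mass $p_i\le1$. Since $x/U=\frac{1-r}{1+r}\sum_{l\in\mathbb Z}r^{|l|}z^l$,
$$p_1-p_0=\frac{2r^k}{(1+r)^2(1+r^2)}\ge e^{-2}/4.$$
With $\delta_x$ denoting a point mass, consider the laws
$$P_1'+(1-p_1)\delta_x\qquad\text{and}\qquad P_0'+(1-p_1)\delta_x+(p_1-p_0)\delta_0.$$
They have equal moments through order $k$, and their mean lies in $[x,2x]$. Translate both by $e^{-M}x$ and call the results $P_0$ and $P_1$, in this order.

The upper bounds on $J_i$ follow from the supports. Finally, $J_1$ is the expectation of the nonnegative variable $U/\mu-1-\log(U/\mu)$. The lowest atom therefore gives $J_1\ge(p_1-p_0)(M-1)\ge M/60$. ∎

### E.2 A Random Signal and Its Discrepancy

Fix $\beta\in(0,1)$. The following ingredients may depend on $n$:

- a level $\lambda$ with $(1+\beta)\lambda\le B$;
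- a variable $U$ with mean $(1-\beta)\lambda$ and $c\lambda\le U\le\min(B,n^{o(1)}\lambda)$;
- a number $\nu$ bounded away from zero and infinity;
- integers $m\ge1$ and $m_0\ge0$.

Let $N$ be the multiple of $m$ nearest to $\{n\int K^2/(2\lambda\nu)\}^{1/2}$. Assume that
$$\frac{m_0}m+\frac mN+\frac1{\lambda N}+\frac N{n^{1-\gamma}}=O(n^{-c}).\tag{13}$$

Set $f_j^0=(1+\beta)\lambda$ for $-N\le j<0$. Divide $0\le j<N$ into blocks of length $m$, and on each block let $f^0$ equal an independent copy of $U$. Elsewhere set $f_j^0=\lambda$. The signal $f$ is the convolution of $f^0$ with a nonrandom probability vector supported on $|l|\le m_0$.

Let $F=1+\beta(1_{[-1,0)}-1_{[0,1)})$ on the real line, and let $F_t$ be its convolution with $K(\cdot/t)/t$. Define
$$A(t)=\int_{-1}^0(F_t-1)=\int_0^1(1-F_t),\qquad V_0(t)=\int d(F_t,1),\qquad V(t)=\frac\nu t+V_0(t).$$
These functions are locally Lipschitz on $(0,\infty)$. They are $O(1/t)$ at infinity, because $\|F_t-1\|_\infty\le C/t$ and $\|F_t-1\|_1\le2$.

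With $q=\log\frac{1+\beta}{1-\beta}$ and $J=\log EU-E\log U$, put
$$\Gamma(t)=J-\log(1-\beta^2)+V(t)-(q+J)A(t).\tag{14}$$
Expanding $d(F_t,F)$ shows that also
$$\Gamma(t)=\frac\nu t+\int d(F_t,F)+J\int_0^1F_t.\tag{15}$$

**Lemma 5.** *Fix $t_0>0$. W.o.p. under the joint law of signal and data, every $b=tN\in\mathcal B_n$ satisfies*
$$\frac{L(b)}{\lambda N}=\Gamma(t)+O(n^{-c})\ \text{ if }t\ge t_0,\qquad \frac{L(b)}{\lambda N}\ge\frac{c_K\nu}{t_0}\ \text{ if }t<t_0,$$
*where $c_K>0$ depends only on $K$.*

*Proof.* The second assertion is Lemma 3, with $t_0N$ in place of $m$.

Let $t\ge t_0$, and call a term negligible if it is $\prec n^{-c}\lambda N$. Let $W$ be the kernel matrix and $\bar f_j=\lambda F(j/N)$. Write
$$\hat f=\lambda+u+p+Z,\qquad u=W\bar f-\lambda,\quad p=W(f-\bar f),\quad Z=We.$$
Both $u$ and $p$ are supported on $O(b)$ sites. We have $\|u\|_\infty\le\beta\lambda$ and $\|u\|_1\le2\lambda N$.

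The vectors $f$ and $f^0$ differ on $O(Nm_0/m)$ sites. Hoeffding's inequality for the block values, and (3) conditionally on $f$, therefore give
$$\|p\|_\infty\prec\frac\lambda b\Big(\sqrt{mN}+\frac{Nm_0}m\Big)\prec n^{-c}\frac{\lambda N}b,\qquad \|Z\|_\infty\prec\sqrt{\lambda/b}\prec n^{-c}\lambda.\tag{16}$$
Comparing sums with integrals for the unimodal function $K$ gives
$$\sum w_l^2=\frac1b\int K^2+O(b^{-2}),\qquad \frac{u_j}\lambda=F_t(x)-1+O(b^{-1})\ \text{ for }\ \frac jN\le x<\frac{j+1}N.\tag{17}$$

Now decompose the loss as
$$L(b)=\sum_jd(\hat f_j,\lambda)+\sum_j(f_j-\lambda)-\sum_j\hat f_j\log(f_j/\lambda).\tag{18}$$
The middle sum is $\prec\lambda\sqrt{mN}$, which is negligible.

For the first sum, Taylor expansion and (16) give
$$d(\hat f_j,\lambda)=d(\lambda+u_j,\lambda)+\frac{Z_j^2}{2\lambda}\{1+O(n^{-c})\}+O\Big(|p_j|+\frac{|u_jZ_j|}\lambda\Big).$$
The last term has a negligible sum. Conditionally on $f$, Lemma 2(b) gives
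$$\sum Z_j^2-\Big(\sum f_j\Big)\Big(\sum w_l^2\Big)\prec\lambda\sqrt{n/b}.$$
By (17) and the definition of $N$, the first sum in (18) is therefore $\lambda NV(t)$ plus a negligible term.

The last sum in (18) has $O(N)$ nonzero terms, and its logarithms are $O(\log n)$. Replacing $\hat f$ by $\lambda+u$, and then $f$ by $f^0$, has a negligible effect. By Hoeffding's inequality, so does replacing the resulting sum by its expectation. By (17), up to a negligible term this expectation is
$$\lambda N\big[\{1+A(t)\}\log(1+\beta)+\{1-A(t)\}\{\log(1-\beta)-J\}\big].$$
Substitution in (18) gives (14). ∎

**Lemma 6.** *Carry out the construction with two laws $P_0,P_1$ for $U$, all other ingredients being the same. Suppose that both laws are supported on $[0,\bar u]$ and have equal moments of orders less than $k$. Then the two marginal laws of the data have total variation distance at most*
$$Ne^{2m\bar u}(2m\bar u)^k/k!.\tag{19}$$

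*Proof.* Data with mean $f$ can be generated by independently displacing each counted event in data with mean $f^0$. So it suffices to treat $f^0$. The block totals are then sufficient, and they are independent mixtures of Poisson$(mU)$ laws.

Expand $e^{-mU}(mU)^y/y!$ in powers of $U$ and sum the absolute differences of expectations over $y$. For one block this gives at most $\sum_{l\ge k}(2m\bar u)^l/l!$. Summing over the blocks proves (19). ∎

We use these lemmas through the following testing argument. Suppose that both random signals lie in $\mathcal F_n$ and that (19) tends to zero. Suppose also that there is a nonrandom set $\mathcal A\subset\mathcal B_n$ such that, with probability tending to one,

- under $P_0$, every $b\in\mathcal A$ has $\mathcal R(b)>r_n$;
- under $P_1$, every $b\notin\mathcal A$ has $\mathcal R(b)>r_n$.

Every selector has $\Pr_0(\hat b\in\mathcal A)+\Pr_1(\hat b\notin\mathcal A)\ge1-o(1)$. Hence $r_n$ is unattainable.

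### E.3 The Lower Bounds in Theorem 2(a) and (b)

Use Lemma 4(a) on $[\epsilon_n,B]$, with $k=\lceil(\frac12+\eta)\log n/\log\log n\rceil$. Then
$$\delta_n:=J_1-J_0\ge\frac{c\,e^{-(1+2\eta)\Lambda_n}}{1+\Lambda_n}=n^{-o(1)}.\tag{20}$$
The ratio $B/\mu=(1+B/\epsilon_n)/2$ is bounded away from one. Fix $\beta$ with $(1+\beta)/(1-\beta)\le B/\mu$ for large $n$. Take $\lambda=\mu/(1-\beta)$, $m=1$ and $m_0=0$. Both random signals then lie in $[\epsilon_n,B]^n$.

We choose $\nu$ so that fitting the bump and smoothing it away are almost tied. Let $\bar q=q+(J_0+J_1)/2$, which lies in $[q,q+\log2]$, and set
$$\nu=\sup_{t>0}\ t\{\bar qA(t)-V_0(t)\}.$$
As $t\to0$, we have $A(t)\to\beta$ and $qA(t)-V_0(t)\to-\log(1-\beta^2)>0$. Thus $\nu\ge c$. As $t\to\infty$, dominated convergence and $\int(F-1)=0$ give
$$tA(t)=\int_{-1}^0\!\int K\{(x-z)/t\}\{F(z)-1\}\,dz\,dx\to0.$$
Since $V_0\ge0$, it follows that $\nu\le C$. It also follows that the supremum is attained at a point $t_*$ in a fixed compact subset of $(0,\infty)$.

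Hence $N=n^{1/2+o(1)}$ and (13) holds. Since $k!=n^{1/2+\eta+o(1)}$, the bound (19) tends to zero.

By construction $\bar qA\le V$, with equality at $t_*$. Also $V_*:=V(t_*)\ge\nu/t_*\ge c$. Let $\Gamma_i$ denote (14) under $P_i$. Then
$$\Gamma_0(t)-\Gamma_0(\infty)\ge\frac{\delta_nV(t)}{2\bar q},\qquad \Gamma_1(t)-\Gamma_1(\infty)\ge-\frac{\delta_nV(t)}{2\bar q},\tag{21}$$
with equality at $t_*$.

Take $\mathcal A=\{b:V(b/N)\ge V_*/2\}$. Fix $t_0<\inf_nt_*/2$ so small that $c_K\nu/t_0\ge\Gamma_i(\infty)+1$ for both $i$.

Under $P_0$, the bandwidth $\lfloor n^{1-\gamma}\rfloor$ shows that $L^*/(\lambda N)\le\Gamma_0(\infty)+O(n^{-c})$. Under $P_1$, the integer nearest to $t_*N$ shows that
$$L^*/(\lambda N)\le\Gamma_1(\infty)-\delta_nV_*/(2\bar q)+O(n^{-c}).$$
Lemma 5, (20) and (21) now give $L(b)-L^*\ge c\delta_n\lambda N$. This holds for all $b\in\mathcal A$ under $P_0$, and for all $b\notin\mathcal A$ under $P_1$.

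Since $L^*\le C\lambda N$, the sequence $1+c\delta_n$ is unattainable. By (20), this proves both lower bounds. ∎

### E.4 Proof of Theorems 2(c) and 3(b)

Fix $M\ge2$ and use Lemma 4(b). Take $\beta=1-1/M$, $\lambda=M\mu$ and $\nu=1$. The other ingredients depend on the theorem.

*For Theorem 2(c),* take
$$k=\lceil\log n/\log\log n\rceil,\qquad x=B/(5k^2),\qquad m=1,\qquad m_0=0.$$
Since $\epsilon_nk^2\to0$, both signals lie in $[\epsilon_n,B]^n$ for large $n$. Here $N=n^{1/2+o(1)}$ and $k!=n^{1+o(1)}$. So (13) holds and (19) tends to zero.

*For Theorem 3(b),* decreasing $a$ shrinks the class. We may therefore assume that $s/(s+1)<a<\min(s,1-2\gamma)$; this range is nonempty because $s\le2$ and $\gamma<1/6$. Put $\rho=(a+a/s-1)/3>0$ and take
$$k=\lceil2/\rho\rceil,\qquad x=e^Mn^{-a},\qquad m=\lceil n^{a-\rho}\rceil,\qquad m_0=\lceil n^{a-2\rho}\rceil.$$
Then $\lambda\asymp n^{-a}$ and $N\asymp n^{(1+a)/2}$, so (13) holds. The bound (19) is $O(n^{1-\rho k})$, which tends to zero.

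To obtain a smooth signal, extend $f^0$ to be constant on cells of length $1/n$ centered at the grid points. Convolve it with a fixed smooth density on $[-1,1]$, rescaled to $[-m_0/n,m_0/n]$. On the grid this is a convolution of the form allowed in Section E.2. The resulting function lies between $n^{-a}$ and $Cn^{-a}$, and its Hölder constant is
$$O\{\lambda(n/m_0)^s\}=O(n^{-s\rho}).$$
Thus both signals belong to $\mathcal F_n(s,a)$ for large $n$.

*Conclusion in both cases.* The constants $c,C$ below depend only on $K$. Comparing (14) and (15), and using $V_0\le2$ and $|A|\le1$, we get
$$0\le\int d(F_t,F)\le C\log M.$$
For $t<1/2$, $F_t=1/M$ on $[t,1-t]$. Also $F\le2$ and $F\ge\frac12 1_{(-\infty,0)}$. Therefore
$$c\min(t,1)\le\frac12\int_0^1\!\int_{x/t}^\infty K(z)\,dz\,dx\le\int_0^1F_t\le\frac1M+4t.$$
Substituting these bounds and those of Lemma 4(b) in (15) gives
$$\Gamma_0(1)\le C\log M,\qquad \Gamma_0(t)\ge M^{1/4}\quad\text{for }t\le M^{-1/4},$$
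$$\Gamma_1(M^{-1/2})\le CM^{1/2},\qquad \Gamma_1(t)\ge cM^{3/4}\quad\text{for }t>M^{-1/4}.$$

Take $\mathcal A=\{b:b\le M^{-1/4}N\}$. Apply Lemma 5 with $t_0<M^{-1/2}/2$ so small that $c_K/t_0\ge M^{1/4}$. The testing argument shows that $cM^{1/4}/\log M$ is unattainable. Since $M$ is arbitrary, every constant is unattainable.

Finally, all these arguments apply along subsequences. If $\Lambda_n\not\to\infty$, then Theorem 2(b) or (c) applies along a subsequence and excludes asymptotic optimality. Together with Theorem 2(a), this proves the last assertion of Theorem 2. ∎
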